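# Noise Equilibria at a Finite Learning Rate: A Tight Threshold for the Fixed Point Theorem of SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Ziyin, Wang, Li and Wu proved that an orbit of an exponential symmetry carries a unique noise equilibrium, and suggested that discrete-time SGD is trapped near it. We determine how far this picture extends to large-batch training at a fixed learning rate $\eta$, with or without momentum $\beta$. Two numbers decide the matter: the condition number $\kappa$ of the gradient noise relative to the Hessian $H$, and $\rho\asymp\eta\|H\|/(1-\beta)^2$.

If $\kappa<1+4\max\{\rho^{-1},\rho^{-1/2}\}$, the Noether flow is monotone for every loss, every exponential symmetry and every dimension. Conversely, there are five-parameter problems with $\kappa\le1+4\rho^{-1/2}+O(\rho^{-1})$ whose noise equilibrium repels SGD, which then avoids it for a time exponential in the batch size. The two bounds on $\kappa-1$ match up to an absolute constant, and their ratio tends to one as $\rho\to\infty$. With no bound on $\kappa$, plain SGD can have arbitrarily many stable equilibria on one orbit, however small $\eta\|H\|$ is.

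## 1 Introduction

Stochastic gradient descent with learning rate $\eta$, batch size $S$ and momentum $\beta\in[0,1)$ is the recursion

$$v_{t+1}=\beta v_t-\frac\eta S\sum_{i=1}^S\nabla\ell(\theta_t,z_{t,i}),\qquad\theta_{t+1}=\theta_t+v_{t+1}.\tag{1}$$

Plain SGD is the case $\beta=0$. Suppose that every per-sample loss is invariant under $\theta\mapsto e^{\lambda A}\theta$, with $A$ symmetric. Ziyin, Wang, Li and Wu [1] showed that gradient noise of covariance $\Sigma$ changes the charge $\theta^\top A\theta$ at a rate proportional to $\operatorname{Tr}[\Sigma A]$. Their fixed point theorem states that this rate is monotone along each orbit. Its unique zero is the *noise equilibrium*, and it underlies their conclusion that SGD forgets its initialization. In Appendix D they prove the same monotonicity for one step of discrete-time SGD. They leave open whether the iterates are attracted to the zero, and guess that they are.

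One step does not settle this. The iterates fluctuate around the orbit, and the restoring gradient contributes to the drift of the charge at the same order $1/S$ as the sampling noise. We ask when the full drift is still monotone.

**Contribution.** We prove that

1. the fixed point theorem holds for the full drift whenever $\kappa$ is below an explicit, dimension-free threshold;
2. the threshold is optimal up to an absolute constant for all $\eta$ and $\beta$, and has the exact leading constant for heavy momentum;
3. beyond it, the equilibrium of [1] can be repelling, and the number of stable equilibria on one orbit is unbounded, even without momentum.

For example, plain SGD has a monotone flow at every stable learning rate when $\kappa<5$. For $\beta=0.9$, the corresponding threshold lies between $1.42$ and $1.53$.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results and Section 5 applies them. The proofs are in the Appendix.

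## 2 Related Works

The closest work is [1], which generalizes the noise balance law of [2]. The breaking of conservation laws by finite steps and momentum was studied in [3]. More recently, [6] analyzed the exact one-step drift of the charge, and [7] studied its drift for full-batch training at the edge of stability. Refs. [4,5] model SGD as minimizing the gradient fluctuation $\operatorname{Tr}\Sigma$ among minima, which on an orbit selects the equilibrium of [1].

The reduction of SGD to a slow motion along minima goes back to [8,9]. Ref. [10] carries it out with momentum, at a finite learning rate and small noise. Ref. [11] shows that momentum does not alter the slow motion as $\eta\to0$. The stationary covariance of finite-step SGD is treated in [13]. Proposition 4.2 belongs to this line of work, and we claim no novelty for its method. We prove it because we need exponentially small error probabilities.

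When $\Sigma\propto H$, our drift is the derivative of the log-determinant regularizer of Damian, Ma and Lee [12]. Monotonicity on an orbit therefore follows from earlier work in two cases: $\eta\to0$ for a fixed problem, and $\kappa=1$. To our knowledge, neither a monotonicity theorem nor a counterexample was known outside them.

## 3 Preliminaries

**Setup and Notations.** The training set is finite, and the samples in (1) are drawn independently and uniformly. We write $L=\mathbb E_z\ell(\cdot,z)$ and $\Sigma=\operatorname{Cov}_z\nabla\ell(\cdot,z)$. There is no weight decay. Matrix norms are operator norms.

**Symmetry.** Let $A=A^\top$ and $\ell(e^{\lambda A}\theta,z)=\ell(\theta,z)$ for all $\lambda,\theta,z$. The charge is $C(\theta)=\theta^\top A\theta$. A *rescaling symmetry* has $A=\operatorname{diag}(I,-I,0)$.

We study an orbit $\theta(\lambda)=e^{\lambda A}\theta^\circ$ of local minima, near which the losses are $C^3$. We assume that the Hessian $H=\nabla^2L(\theta^\circ)$ has a one-dimensional kernel spanned by $A\theta^\circ$, and we exclude the trivial case $HA=0$. With $\Sigma$ evaluated at $\theta^\circ$, the symmetry gives

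$$H(\lambda)=e^{-\lambda A}He^{-\lambda A},\qquad\Sigma(\lambda)=e^{-\lambda A}\Sigma e^{-\lambda A}.$$

We write $\lambda^*$ for the noise equilibrium of [1], that is, the zero of $\operatorname{Tr}[\Sigma(\lambda)A]$.

**Noise and Sharpness.** The *noise condition number* is

$$\kappa=\inf\{\kappa':\ \nu H\preceq\Sigma\preceq\kappa'\nu H\text{ for some }\nu>0\}.$$

It is constant along the orbit. For realizable least squares with centered label noise of variance $\sigma_i^2$ at input $i$, one has $\kappa\le\max\sigma_i^2/\min\sigma_i^2$.

For $s\in(0,1]$, let

$$I_s=\{\lambda:\ \eta\|H(\lambda)\|<2(1+\beta)s\}.$$

This is an open interval, and $I_1$ is the linearly stable part of the orbit. Finally, put

$$q=\frac{2\beta}{(1-\beta)^2},\qquad Q=1+2q=\Big(\frac{1+\beta}{1-\beta}\Big)^2,\qquad\rho=\max_{0\le a\le s}a\big(1+2q(1-a)\big).$$

Then $Qs/4\le\rho\le Qs$, and $\rho=s$ for plain SGD.

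## 4 Noise Equilibria at a Finite Learning Rate

### 4.1 The Noether Flow

For $a,b\in(0,1)$, define

$$D(a,b)=a+b-2ab+q(a-b)^2,\qquad\varphi(a,b)=\frac{a+b}{D(a,b)}.$$

For $\lambda\in I_1$, let $k_i$ be the nonzero eigenvalues of $\frac{\eta}{2(1+\beta)}H(\lambda)$, with orthonormal eigenvectors $n_i$. The *Noether flow* is

$$G(\lambda)=\frac{\eta^2}{(1-\beta)^2}\sum_{i,j}\varphi(k_i,k_j)\,(n_i^\top An_j)\,(n_i^\top\Sigma(\lambda)n_j).\tag{2}$$

Replacing $\varphi$ by $1$ gives a multiple of $\operatorname{Tr}[\Sigma(\lambda)A]$, the flow of [1].

**Definition 4.1.** A *trap* is an interval $[\lambda_1,\lambda_2]\subset I_1$ with $G(\lambda_1)>0>G(\lambda_2)$.

Since $G$ is analytic, every trap contains an attracting zero. The next proposition shows that $G$ governs the actual iterates.

**Proposition 4.2.** Let $\lambda(\tau)\in I_1$, $0\le\tau\le T$, solve $\frac{d}{d\tau}C(\theta(\lambda))=G(\lambda)$. Start (1) from $\theta_0=\theta(\lambda(0))$ and $v_0=0$. For every $\delta>0$ there is $c>0$ such that, for all large $S$, with probability at least $1-e^{-cS}$:

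1. $|\theta_t-\theta(\lambda(t/S))|\le\delta$ for all $t\le TS$;
2. if $\lambda(T)$ is in the interior of a trap $\mathcal T$, then $\theta_t$ is within $\delta$ of $\theta(\mathcal T)$ for all $TS\le t\le e^{cS}$.

### 4.2 The Threshold

**Theorem 4.3.** There is an absolute constant $C_0$ such that the following hold for all $\eta>0$, $\beta\in[0,1)$ and $s\in(0,1]$.

1. If $\kappa<1+4\max\{\rho^{-1},\rho^{-1/2}\}$, then $G'<0$ on $I_s$.
2. There is a least-squares problem with a rescaling symmetry, at most five parameters, and
$$\kappa\le1+4\rho^{-1/2}+C_0\rho^{-1},$$
such that $\lambda^*\in I_s$, $G(\lambda^*)=0$ and $G'(\lambda^*)>0$. Every other point of $I_1$ is in the interior of a trap that does not contain $\lambda^*$.

Let $\kappa^*(\beta,s)$ be the largest number such that $\kappa<\kappa^*$ forces $G$ to decrease on $I_s$ in every problem. The theorem says that

$$4\max\{\rho^{-1},\rho^{-1/2}\}\ \le\ \kappa^*(\beta,s)-1\ \le\ 4\rho^{-1/2}+C_0\rho^{-1}.\tag{3}$$

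**Corollary 4.4.** Suppose that $I_1$ is nonempty and bounded, and that $\kappa$ satisfies part (1) with $s=1$. Then $G$ has exactly one zero $\lambda_\infty$ in $I_1$. Started at rest from any point of $\theta(I_1)$, SGD reaches any given neighborhood of $\theta(\lambda_\infty)$ in $O(S)$ steps and stays there until step $e^{cS}$, with probability at least $1-e^{-cS}$ for large $S$.

Below the threshold SGD thus forgets its position on the orbit, although $\lambda_\infty$ need not equal $\lambda^*$. In the examples of part (2), it remembers on which side of $\lambda^*$ it started for $e^{cS}$ steps.

The proof of part (1) rests on an exact formula for $G'$ (Lemma A.3). All terms of the wrong sign come from one factor $ab-c^2$ multiplying a positive semidefinite kernel. Writing this factor as a difference of two rank-one kernels reduces a matrix inequality in arbitrary dimension to a scalar inequality for two eigenvalues.

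### 4.3 Beyond the Threshold

One might hope that a small learning rate at least limits the number of equilibria, or keeps them close together. It does neither.

**Theorem 4.5.** Fix $\eta>0$, $\beta\in[0,1)$, $s\in(0,1]$, an integer $N\ge1$ and $R>0$. There is a least-squares problem with a rescaling symmetry and $\kappa<\infty$ that has $N$ traps in $I_s$, at distance at least $R$ from one another and from $\lambda^*$.

## 5 Applications

### 5.1 Plain SGD

Let $\beta=0$, and consider the part of the orbit where $\|H(\lambda)\|<h$, with $\eta h\le2$. The flow is monotone there whenever

$$\kappa<1+\frac8{\eta h},$$

and monotonicity can fail for $\kappa=O(1/(\eta h))$. In particular, label noise whose variances differ by a factor of less than five is harmless at every stable learning rate.

This answers the question in Appendix D of [1] for large batches and orbits of minima. The one-step monotonicity proved there does not imply attraction. A guarantee that holds for all problems requires $\kappa\,\eta h=O(1)$.

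### 5.2 Matrix Factorization with Momentum

For $s=1$ and $q\ge1/2$ we have $\rho=Q^2/(8q)$. Hence (3) gives

$$\kappa^*(\beta,1)=1+4(1-\beta)+O\big((1-\beta)^2\big)\qquad(\beta\to1).$$

For $\beta=0.9$ we have $q=180$ and $\rho=361^2/1440$, so $\kappa^*>1.42$.

A nearly matching example observes a rank-one matrix $uw^\top\in\mathbb R^{2\times2}$ through multiples of

$$u_0w_0,\qquad u_1w_0-u_0w_1,\qquad u_1w_0+u_0w_1,$$

whose true values are $1,0,0$. Scale the last two measurements so that their Hessian eigenvalues at $u=w=(1,0)$ are $47.5\%$ and $52.5\%$ of the stability limit. Give the first a small weight, and let the label noise variances be $1,\kappa,1$. By (11) below, the point $u=w=(1,0)$ is repelling once

$$\kappa>\Big(\frac{21}{19}\Big)^2\cdot\frac54=1.527\ldots$$

This point is the noise equilibrium of [1]. On its orbit it also has the smallest norm, the smallest sharpness and the smallest gradient fluctuation. SGD moves away from it.

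### 5.3 A Single Neuron

The same failure occurs for $f(x)=u\,w^\top x$ with $u\in\mathbb R$ and $w\in\mathbb R^2$. Keep $\beta=0.9$, and let $a=0.475$, $c=0.525$ and $j_\pm=(\pm\sqrt{a/2},\sqrt{c/2})^\top$. Take two inputs proportional to the rows of the matrix $[\,j_-,\ \delta j_+]$, with noise variances $1.53$ and $1$. Let $u^\circ=1$ and $w^\circ=(0,1/\delta)$.

For a suitable input scale, the matrix $K$ of Appendix A.1 is

$$e^{-2\lambda}j_+j_+^\top+e^{2\lambda}\big(j_-j_-^\top+\delta^2j_+j_+^\top\big).$$

As $\delta\to0$, it tends to the two-dimensional block of Appendix A.6. Traps are defined by strict inequalities, so two disjoint traps persist for small $\delta$. Both preactivations are positive, so the example also works for a ReLU neuron.

## 6 Conclusion

At a finite learning rate, symmetry alone does not make the noise equilibrium unique or attractive. Symmetry together with a bound on $\kappa$ does, and (3) identifies the bound that is needed.

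The results concern large batches and minima that are isolated up to one symmetry. For bounded $\rho$, which includes plain SGD, we determine the threshold only up to a constant factor. Its exact value and the effect of weight decay remain open.

## A Proofs

### A.1 The Flow as a Stationary Average

Write $H=J^\top J$ with $J$ of full row rank. Every sample gradient at $\theta^\circ$ is orthogonal to $A\theta^\circ$, so $\Sigma=J^\top\Xi J$ for some $\Xi\succeq0$. The condition number of $\Xi$ is $\kappa$. Put

$$J_\lambda=Je^{-\lambda A},\qquad K(\lambda)=\frac{\eta}{2(1+\beta)}J_\lambda J_\lambda^\top,\qquad\varepsilon=\frac{1-\beta}{1+\beta}=Q^{-1/2}.$$

The eigenvalues of $K$ are the $k_i$. If $\Pi$ is the orthogonal projection onto the row space of $J_\lambda$, then

$$K''-K'K^{-1}K'=\frac{2\eta}{1+\beta}J_\lambda A(I-\Pi)AJ_\lambda^\top\succeq0.\tag{4}$$

In particular, $K$ is matrix convex in $\lambda$.

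Let $\Phi_K$ multiply the $(i,j)$ entry of a matrix by $\varphi(k_i,k_j)$ in an eigenbasis of $K$. It is self-adjoint, and $\Phi_K(I)=(I-K)^{-1}$. The singular value decomposition of $J_\lambda$ turns (2) into

$$G=\frac{\eta^2}{(1-\beta)^2}\operatorname{Tr}[J_\lambda AJ_\lambda^\top\Phi_K(\Xi)]=-\frac{\eta(1+\beta)}{(1-\beta)^2}\operatorname{Tr}[\Xi Y],\qquad Y:=\Phi_K(K').\tag{5}$$

Let $\langle\cdot\rangle$ be the average over $\omega\in[-\pi,\pi]$. With $z=e^{i\omega}$, define

$$\zeta=\frac{(1-z)(1-\beta/z)}{2(1+\beta)}=x+iy,\qquad x=\sin^2\frac\omega2,\quad y=-\frac\varepsilon2\sin\omega,\qquad r_a=\frac1{a-\zeta}.$$

**Lemma A.1.** For $a,b\in(0,1)$, write $[f]=\langle f\,\bar r_ar_b\rangle$. Then

$$\varepsilon[1]=\frac2{D(a,b)},\qquad\varepsilon[x]=\varphi(a,b),\qquad\varepsilon[iy]=\frac{b-a}{D(a,b)}.$$

Consequently $\Phi_K(B)=\varepsilon\langle x\,(K-\bar\zeta)^{-1}B(K-\zeta)^{-1}\rangle$. Thus $\Phi_K$ preserves the positive semidefinite order, and $G$ is analytic on $I_1$.

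*Proof.* We have $r_a=2(1+\beta)z/(z^2-(1+\beta)(1-2a)z+\beta)$, and both roots of the denominator lie in the open unit disk. So $r_a$ is a power series in $1/z$ starting with $2(1+\beta)/z$. This gives

$$\langle r_a\rangle=0,\qquad\langle xr_a\rangle=-\tfrac{1+\beta}2,\qquad\langle iy\,r_a\rangle=-\varepsilon\tfrac{1+\beta}2.$$

Also $[f(a-x+iy)]=\langle fr_b\rangle$ and $[f(b-x-iy)]=\langle f\bar r_a\rangle$. Sums and differences of these identities, for $f=1,x,iy$, give

$$(a+b)[1]=2[x],\qquad(a-b)[1]=-2[iy],$$
$$(a+b)[x]-2[x^2]=-(1+\beta),\qquad(a-b)[iy]-2[y^2]=-\varepsilon(1+\beta).$$

Substitute $y^2=\varepsilon^2(x-x^2)$ and eliminate. The result is $\varepsilon^2D(a,b)[1]=\varepsilon(1+\beta)(1+\varepsilon)=2\varepsilon$, from which all three formulas follow. ∎

**Lemma A.2.** Let $\lambda\in I_1$. On the range of $H(\lambda)$, consider

$$v_{t+1}=\beta v_t-\eta H(\lambda)d_t-\eta\xi_t,\qquad d_{t+1}=d_t+v_{t+1},$$

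with white noise of covariance $\Sigma(\lambda)$. In stationarity, $\varepsilon^{-1}\mathbb E[v^\top Av]=G(\lambda)$.

*Proof.* Write $v=-\eta J_\lambda^\top m$, $\xi=J_\lambda^\top\tilde\xi$ and $p=J_\lambda d$. Then $\tilde\xi$ has covariance $\Xi$, and

$$m_{t+1}=\beta m_t+p_t+\tilde\xi_t,\qquad p_{t+1}=p_t-2(1+\beta)Km_{t+1}.$$

The transfer function from $\tilde\xi$ to $m$ is $\frac{z-1}{2(1+\beta)z}(K-\zeta)^{-1}$. Since $|z-1|^2=4x$, Lemma A.1 gives $\operatorname{Cov}m=\Phi_K(\Xi)/(1-\beta^2)$. Now use (5). ∎

### A.2 Proof of Proposition 4.2

**The slow variable.** Let $\tilde C_t=C(\theta_t)+\frac{2\beta}{1-\beta}\theta_t^\top Av_t$. The symmetry gives $\theta_t^\top Av_{t+1}=\beta\theta_t^\top Av_t$, and hence the exact identity

$$\tilde C_{t+1}-\tilde C_t=\varepsilon^{-1}v_{t+1}^\top Av_{t+1}.$$

Since $\frac d{d\lambda}C(\theta(\lambda))=2|A\theta(\lambda)|^2>0$, we can define $\lambda_t$ by $C(\theta(\lambda_t))=\tilde C_t$. Put $d_t=\theta_t-\theta(\lambda_t)$ and $Z_t=(d_t,v_t)$. Let $\xi_t$ be the batch gradient minus $\nabla L(\theta_t)$, and let $e_t=-\eta(\xi_t,\xi_t)$.

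Fix a compact interval $\mathcal I\subset I_1$ whose interior contains the solution curve and the trap. Fix a small $r>0$, and allow any initial state with $|Z_0|\le r$. We stop the process when $\lambda_t\notin\mathcal I$ or $|\xi_t|>r^2$. All implicit constants below are independent of $r$ and $S$. For small $Z_t$, Taylor expansion gives

$$\lambda_{t+1}-\lambda_t=\frac{v_{t+1}^\top Av_{t+1}}{2\varepsilon|A\theta(\lambda_t)|^2}+O(|v_{t+1}|^4),\qquad Z_{t+1}=M_{\lambda_t}Z_t+e_t+O(|Z_t|^2+|e_t|^2).\tag{6}$$

Here $M_\lambda$ is the linear map of Lemma A.2 on the range of $H(\lambda)$, and is multiplication by $\beta$ on its kernel. To see the latter, put $n=A\theta(\lambda_t)$. The definition of $\lambda_t$ gives $n^\top(d_t+\frac\beta{1-\beta}v_t)=O(|Z_t|^2)$, so $n^\top(d_t+\beta v_t)=\beta n^\top d_t+O(|Z_t|^2)$. The map $M_\lambda$ is smooth in $\lambda$, with spectral radius uniformly below one on $\mathcal I$.

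**Averaging.** For a smooth family of quadratic forms $W_\lambda$, let $P_\lambda=\sum_{j\ge0}W_\lambda\circ M_\lambda^j$. Let $\overline W(\lambda)$ be the stationary mean of $W_\lambda$ in Lemma A.2. By (6),

$$P_{\lambda_{t+1}}(Z_{t+1})-P_{\lambda_t}(Z_t)=-W_{\lambda_t}(Z_t)+\frac{\overline W(\lambda_t)}S+N_t+O\Big(|Z_t|^3+|e_t|^3+\frac{|Z_t|}S\Big),\tag{7}$$

where $N_t=2P_{\lambda_t}(M_{\lambda_t}Z_t,e_t)+P_{\lambda_t}(e_t)-\mathbb E_tP_{\lambda_t}(e_t)$.

For $W=|\cdot|^2$, (6) also gives $P_{\lambda_{t+1}}(Z_{t+1})\le(1-c_1)P_{\lambda_t}(Z_t)+O(|e_t|^2)$ with $c_1>0$. By induction, $|Z_t|=O(e^{-c_1t/2}r+r^2)$ up to the stopping time. This justifies the expansions.

Given the past, $\xi_t$ is an average of $S$ independent, bounded, centered vectors. It is therefore sub-Gaussian with variance proxy $O(1/S)$. So $|\xi_t|>r^2$ has probability exponentially small in $S$, and for small $r$,

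$$\mathbb E_te^{\pm rSN_t}\le e^{O(r^2)(S|Z_t|^2+1)},\qquad\mathbb E_te^{rS|e_t|^2}\le e^{O(r)}.$$

Apply the maximal inequality for nonnegative supermartingales. Outside an event of exponentially small probability, for all $t\le TS$ up to the stopping time,

$$\sum_{j<t}|e_j|^2=O(1),\qquad\Big|\sum_{j<t}N_j\Big|=O(r)\Big(1+\sum_{j<t}|Z_j|^2\Big).$$

Summing (7) with $W=|\cdot|^2$ now gives $\sum_{j<t}|Z_j|^2=O(1)$. Summing it with $W_\lambda=v^\top Av/(2\varepsilon|A\theta(\lambda)|^2)$, and using (6) and Lemma A.2, gives

$$\lambda_t=\lambda_0+\frac1S\sum_{j<t}\frac{G(\lambda_j)}{2|A\theta(\lambda_j)|^2}+O(r).$$

By Gronwall's inequality, $|\lambda_t-\lambda(t/S)|=O(r+1/S)$. For small $r$ and large $S$ the process therefore stays in $\mathcal I$, and part (1) follows.

**Trapping.** For large $S$, the run ends with $|Z_{\lfloor TS\rfloor}|\le r$, so the argument can be restarted. The flow preserves a trap, and its time-one map sends the trap into a compact subset of its interior. Thus, for small $r$, a state with $\lambda_t\in\mathcal T$ and $|Z_t|\le r$ returns to such a state after $S$ steps, and stays within $\delta$ of $\theta(\mathcal T)$ meanwhile. This fails with probability at most $e^{-c_2S}$ for some $c_2>0$. A union bound over $e^{c_2S/2}$ blocks proves part (2). ∎

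### A.3 Proof of Theorem 4.3(1)

We first compute $Y'$ exactly. We abbreviate $D_{ab}=D(a,b)$.

**Lemma A.3.** In an eigenbasis of $K$, let $X_{ij}=K'_{ij}/D(k_i,k_j)$. Then

$$Y'=\Phi_K(K''-K'K^{-1}K')+Y_0,\qquad(Y_0)_{ij}=\sum_lX_{il}X_{jl}F_{k_l}(k_i,k_j),$$

where, with $\alpha_a=a+q(a-c)$,

$$F_c(a,b)=\frac{(a+c)(b+c)+(ab-c^2)\,\Gamma_c(a,b)}c,$$

$$\Gamma_c(a,b)=\frac{(a+b)\alpha_a\alpha_b+Qab(2-a-b)-Qqc(a-b)^2}{D_{ab}}.$$

For each $c$, the kernel $\Gamma_c$ is positive semidefinite on $(0,1)$.

*Proof.* The matrix $X$ is the unique solution of

$$K'=KX+XK-2KXK+q[K,[K,X]],$$

and $Y=KX+XK$. Differentiate both equations and solve the first for $X'$. Split $K''$ into $K'K^{-1}K'$ and the remainder. With $(a,b,c)=(k_i,k_j,k_l)$, the coefficient of $X_{il}X_{jl}$ in $(Y_0)_{ij}$ is $D_{ac}+D_{bc}+\varphi(a,b)R$, where

$$R=\frac{D_{ac}D_{bc}}c-D_{ac}\big(1-2b+q(a+c-2b)\big)-D_{bc}\big(1-2a+q(b+c-2a)\big).$$

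Put $\sigma=a+b$ and $p=ab$. Collecting powers of $c$,

$$\begin{aligned}R={}&-q^2c^3-q\big(2-(q+2)\sigma\big)c^2+\big(2(1+q)D_{ab}-1-q\sigma\big)c\\&-q\sigma D_{ab}+qp\big(2-(q+2)\sigma\big)+\frac{p(1+q\sigma+q^2p)}c\\={}&D_{ab}\big(2(1+q)c-q\sigma\big)+\frac{p-c^2}cB,\end{aligned}$$

with $B=(1+qc)^2+q\sigma(1-(q+2)c)+q^2p$. The formula for $F_c$ follows from two further identities:

$$D_{ac}+D_{bc}+\sigma\big(2(1+q)c-q\sigma\big)=\frac{(a+c)(b+c)-(p-c^2)(1+2qc)}c,$$

$$\sigma B-(1+2qc)D_{ab}=\sigma\alpha_a\alpha_b+Qp(2-\sigma)-Qqc(a-b)^2.$$

Both sides of the first equal $\sigma+2c-2q(p-c^2)$. Both sides of the second equal $q^2\sigma(c^2+p)-qc(3q+2)\sigma^2+2Q(1+2qc)p$.

For positivity, put $f_a=\big(\alpha_a\sin\frac\omega2-i\varepsilon^{-1}a\cos\frac\omega2\big)r_a$. Since $b\alpha_a-a\alpha_b=qc(a-b)$, Lemma A.1 gives

$$\varepsilon\langle\bar f_af_b\rangle=\alpha_a\alpha_b\,\varepsilon[x]+Qab\,\varepsilon[1-x]+Qqc(a-b)\,\varepsilon[iy]=\Gamma_c(a,b).$$

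So $\Gamma_c$ is a Gram kernel. ∎

For a pair $a,c\in(0,1)$, we now use the notation

$$\sigma=a+c,\quad\delta=a-c,\quad m_1=a(1-c),\quad m_2=c(1-a),\quad g=\sigma(1-\sigma/2),$$
$$h_1=a+2qm_1+q^2\delta^2,\qquad h_2=c+2qm_2+q^2\delta^2.$$

Then $m_1-m_2=\delta$, $D_0:=m_1+m_2=g+\delta^2/2$, and $D:=D_{ac}=D_0+q\delta^2$. Setting $b=a$ in Lemma A.3 gives

$$\Gamma_c(a,a)=\frac{h_1}{1-a},\qquad F_c(a,a)=\frac{\sigma(1+q\delta)D}{m_2},\qquad F_c(a,a)+F_a(c,c)=\frac{\sigma D^2}{m_1m_2}.\tag{8}$$

**Lemma A.4.** Let $0<a,c<s$ and $\tau=\min\{1,\rho^{-1/2}\}$. Then

$$T:=ah_1\big(\tau\sigma(1-c)-\delta\big)^2+ch_2\big(\tau\sigma(1-a)+\delta\big)^2\le\min\{1,\rho\}\,\sigma D^2.$$

*Proof.* Let $\varrho=\sigma/2+qg$. This is the function in the definition of $\rho$, evaluated at $\sigma/2$, so $\varrho\le\rho$.

If $\rho\le1$, then $\tau=1$ and the two squared factors are $c^2(2-\sigma)^2$ and $a^2(2-\sigma)^2$. Using $ac\le\sigma^2/4$ and then $qg\le\varrho$,

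$$T=(2-\sigma)^2ac\big(2ac(1+q(2-\sigma))+\sigma q^2\delta^2\big)\le\sigma g^2(\varrho+q^2\delta^2)\le\sigma\varrho\,g(g+q\delta^2)\le\rho\sigma D^2.$$

If $\rho>1$, put $\vartheta=\tau^2\varrho\le1$. Expand $T$ in powers of $\tau$, using $\sigma(1-c)=g+\sigma\delta/2$ and $\sigma(1-a)=g-\sigma\delta/2$. This gives $T/\sigma=T_0-T_1+T_2$, where

$$\begin{aligned}T_0&=E+q\delta^2D,\qquad E:=\delta^2(a^2+c^2+q\delta^2)/\sigma,\\T_1&=2\tau\delta^2(\sigma-ac+2qD_0+q^2\delta^2),\\T_2&=\vartheta(D_0D+\delta^2)+\tfrac12\tau^2\sigma q\delta^2D.\end{aligned}$$

Therefore

$$D^2-T/\sigma=(1-\vartheta)(D_0D-E)+T_1-\Big(\vartheta(E+\delta^2)+\tfrac12\tau^2\sigma q\delta^2D\Big).$$

The first term is nonnegative, because $a^2+c^2\le\sigma$ and $|\delta|\le\min\{\sigma,D_0\}$ imply $E\le D_0^2+q\delta^2D_0=D_0D$. The last bracket is at most

$$\tau^2\delta^2\Big(\big(\tfrac\sigma2+qg\big)\big(2+\tfrac{q\delta^2}\sigma\big)+\tfrac\sigma2qD\Big)\le\tau^2\delta^2(\sigma+3qD_0+q^2\delta^2).$$

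This is at most $T_1$, since $\tau\le1$ and $2ac\le\sigma$. ∎

We can now prove part (1). Rescale $\Xi$ so that $I\preceq\Xi\preceq\kappa I$. By (5), we must show that $\operatorname{Tr}[\Xi Y']>0$ on $I_s$.

Put $n_c^\pm(a)=\tau(1-c)(a+c)\pm(a-c)$. Then

$$ab-c^2=\frac{n_c^+(a)n_c^+(b)-n_c^-(a)n_c^-(b)}{4\tau(1-c)}.$$

By Lemma A.3, the kernel

$$N_c(a,b)=\frac{n_c^-(a)\,n_c^-(b)\,\Gamma_c(a,b)}{4\tau c(1-c)}$$

is positive semidefinite, and so is $F_c+N_c$. Hence the matrix $N_{ij}=\sum_lX_{il}X_{jl}N_{k_l}(k_i,k_j)$ satisfies $N\succeq0$ and $Y_0\succeq-N$. It follows that

$$\operatorname{Tr}[\Xi Y_0]=\operatorname{Tr}Y_0+\operatorname{Tr}[(\Xi-I)Y_0]\ge\operatorname{Tr}Y_0-(\kappa-1)\operatorname{Tr}N.$$

By (8), $N_c(a,a)+N_a(c,c)=T/(4\tau m_1m_2)$. Since $X$ is symmetric, we may pair $(i,l)$ with $(l,i)$. With $(a,c)=(k_i,k_l)$,

$$\operatorname{Tr}[\Xi Y_0]\ge\frac12\sum_{i,l}\frac{X_{il}^2}{m_1m_2}\Big(\sigma D^2-\frac{\kappa-1}{4\tau}T\Big).$$

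By Lemma A.4, every bracket is positive when

$$\kappa-1<\frac{4\tau}{\min\{1,\rho\}}=4\max\{\rho^{-1},\rho^{-1/2}\}.$$

The remaining part of $Y'$ is positive semidefinite, by (4) and Lemma A.1. This proves the claim if $K'\ne0$. If $K'=0$, then $\operatorname{Tr}[\Xi Y']\ge\operatorname{Tr}[(I-K)^{-1}K'']>0$, because $HA\ne0$. ∎

### A.4 Proof of Corollary 4.4

**Lemma A.5.** If $\kappa<\infty$ and $I_1$ is nonempty and bounded, then $G\to+\infty$ at the left endpoint of $I_1$ and $G\to-\infty$ at the right endpoint.

*Proof.* Again normalize $I\preceq\Xi\preceq\kappa I$. Fix $\lambda_0\in I_1$ and $\gamma>0$ with $K(\lambda_0)\preceq(1-\gamma)I$. Matrix convexity gives

$$(\lambda-\lambda_0)K'(\lambda)\succeq K(\lambda)-K(\lambda_0)\succeq\gamma I-(I-K(\lambda)).$$

Also $(I-K)^{-1}\preceq\Phi_K(\Xi)\preceq\kappa(I-K)^{-1}$. Thus

$$(\lambda-\lambda_0)\operatorname{Tr}[\Xi Y]\ge\gamma\operatorname{Tr}(I-K)^{-1}-\kappa\operatorname{Tr}I,$$

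which tends to $+\infty$ at both endpoints. Now use (5). ∎

By this lemma and Theorem 4.3(1), $G$ has exactly one zero, and every solution in $I_1$ converges to it. Every small interval around the zero is a trap, so Proposition 4.2 gives the corollary. ∎

### A.5 Construction of the Examples

**Lemma A.6.** Let $K(\lambda)=\Lambda\operatorname{diag}(e^{-2\lambda}I_m,e^{2\lambda}I_m,I_p)\Lambda^\top$ with $\Lambda$ invertible. Let $\Xi\succ0$ and $\gamma_0,\xi_0>0$. Up to an orthogonal change of basis, the pair

$$(\gamma_0\cosh2\lambda)\oplus K(\lambda),\qquad\xi_0\oplus\Xi$$

arises from a least-squares problem as in Section 3, with a rescaling symmetry and $2m+p+2$ parameters.

*Proof.* Let $\theta=(u,w,b)$ with $u,w\in\mathbb R^{1+m}$ and $b\in\mathbb R^p$, and let $A=\operatorname{diag}(I,-I,0)$. At $\theta^\circ$, take $u_0=w_0=1$ and all other coordinates zero. The map

$$\Psi(\theta)=\big(u_0w_0,\ (u_jw_0)_{j=1}^m,\ (u_0w_j)_{j=1}^m,\ b\big)\in\mathbb R^n$$

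is invariant. Along the orbit, the rows of its Jacobian have Gram matrix $\operatorname{diag}(2\cosh2\lambda,e^{-2\lambda}I,e^{2\lambda}I,I)$.

Choose an orthogonal $O$ with $O(\xi_0\oplus\Xi)O^\top=\operatorname{diag}(\sigma_i^2)$, and set

$$f=\sqrt{2(1+\beta)n/\eta}\;O\big(\sqrt{\gamma_0/2}\oplus\Lambda\big)\Psi.$$

Use the $2n$ losses $\frac12(f_i(\theta)-f_i(\theta^\circ)\pm\sigma_i)^2$. Then $\theta^\circ$ is a global minimum. With $J=n^{-1/2}\partial f(\theta^\circ)$, we have $H=J^\top J$ and $\Sigma=J^\top\operatorname{diag}(\sigma_i^2)J$. The matrix $J$ has rank $n$ and there are $n+1$ parameters, so $\ker H$ is spanned by $A\theta^\circ$. ∎

All examples use the following block. Write $\mathrm{ch}=\cosh2\lambda$ and $\mathrm{sh}=\sinh2\lambda$, and let

$$K(\lambda)=\begin{pmatrix}K_0+\mathrm{ch}\,\mathbf y\mathbf y^\top&-\sqrt c\,\mathrm{sh}\,\mathbf y\\-\sqrt c\,\mathrm{sh}\,\mathbf y^\top&c\,\mathrm{ch}\end{pmatrix}.\tag{9}$$

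Either $\mathbf y\in\mathbb R$ and $K_0=0$, or $\mathbf y\in\mathbb R^2$ and $K_0=j_0j_0^\top$. In both cases we require $K(0)\succ0$. The block has the form in Lemma A.6, where $\Lambda$ has columns $(\pm\mathbf y,\sqrt c)/\sqrt2$ and, in the second case, $(j_0,0)$. Since $\Lambda$ is invertible, $K''=K'K^{-1}K'$, and therefore

$$Y'=Y_0.\tag{10}$$

### A.6 Proof of Theorem 4.3(2)

Reflecting the last coordinate in (9) maps $K(\lambda)$ to $K(-\lambda)$. We choose $\Xi$ to commute with this reflection. Then $G$ and $\operatorname{Tr}[\Sigma(\lambda)A]$ are odd, so $\lambda^*=0$ and $G(0)=0$.

It suffices to find such a pair with $\|K(0)\|<s$, $I\preceq\Xi\preceq\kappa I$ and $\operatorname{Tr}[\Xi Y'(0)]<0$. Indeed, apply Lemma A.6 with $\xi_0=1$ and $\gamma_0$ small. The extra coordinate adds to $G$ an odd function whose slope at zero is $O(\gamma_0)$, so $G'(0)>0$. By Lemma A.5, $[\lambda_1,\lambda_2]$ is then a trap whenever $\lambda_1>0$ is small and $\lambda_2$ is near the right endpoint of $I_1$. Its reflection is also a trap, and the interiors of these traps cover $I_1\setminus\{0\}$.

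**Large $\rho$.** Take $\mathbf y=\sqrt a$ and $\Xi=\operatorname{diag}(\kappa,1)$, with $\Delta:=c-a>1/q$. Then $K(0)=\operatorname{diag}(a,c)$ and $K'(0)$ is off-diagonal. By (10),

$$\operatorname{Tr}[\Xi Y'(0)]=X_{12}^2\big(\kappa F_c(a,a)+F_a(c,c)\big).$$

By (8), this is negative exactly when

$$\kappa>\frac{c(1-a)}{a(1-c)}\cdot\frac{q\Delta+1}{q\Delta-1}.\tag{11}$$

Let $c=\min\{s,1/2\}$ and $m=c(1-c)$, so that $2qm\le\rho\le2qm+1$. Choose $\Delta=\sqrt{2m/q}$. Then

$$e:=\frac\Delta m=\frac2{q\Delta}=\frac2{\sqrt{2qm}}.$$

If $\rho$ exceeds a suitable absolute constant $\rho_0$, then $e$ is small, $a>0$ and $q\Delta>1$. The right side of (11) equals

$$\frac{1+ce}{1-(1-c)e}\cdot\frac{1+e/2}{1-e/2}=1+2e+O(e^2)=1+4\rho^{-1/2}+O(\rho^{-1}).$$

By continuity we may decrease $c$ slightly, so that $c<s$. This example has four parameters.

**Bounded $\rho$.** Let $\rho\le\rho_0$. Put $\mu_1=1/2$, $\nu_1=1/(1+\mu_1)$ and $\nu_2=-1/(1+\mu_2)$, and define

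$$\Theta=\sum_{i,j=1}^2\nu_i\nu_j\frac{\mu_i\mu_j(\mu_i\mu_j-1)}{\mu_i+\mu_j}.$$

As $\mu_2\downarrow0$, $\Theta\to-1/12$. Fix $\mu_2\in(0,1/2)$ with $\Theta<0$. All constants below are absolute.

Let $K_1=c\operatorname{diag}(\mu_1,\mu_2)$. Choose $\mathbf y_i$ proportional to $\nu_iD(\mu_ic,c)$, normalized so that $\mathbf y^\top K_1^{-1}\mathbf y=1$. Then $K_0=K_1-\mathbf y\mathbf y^\top$ is positive semidefinite of rank one, and $K(0)=c\operatorname{diag}(\mu_1,\mu_2,1)$. The only nonzero entries of $X$ are $X_{i3}=X_{3i}=\gamma\nu_i$ for $i=1,2$, with some $\gamma\ne0$.

Put $t=Qc$. Since $c\le t$ and $qc\le t$, for small $t$ we have, uniformly in $\beta$,

$$\Gamma_c(\mu_ic,\mu_jc)=\frac{2t\mu_i\mu_j}{\mu_i+\mu_j}+O(t^2).$$

Let $\mathbf v=(1,1,0)^\top/\sqrt2$. Because $\sum_i\nu_i(1+\mu_i)=0$, the term $(a+c)(b+c)$ of $F_c$ does not contribute to $\mathbf v^\top Y'(0)\mathbf v$. Lemma A.3 and (8) give

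$$\mathbf v^\top Y'(0)\mathbf v=\gamma^2ct\,(\Theta+O(t)),\qquad\operatorname{Tr}Y'(0)=O(\gamma^2c).$$

So there are $t_0,C_1>0$ such that $\Xi=I+(C_1/t)\mathbf v\mathbf v^\top$ has $\operatorname{Tr}[\Xi Y'(0)]<0$ whenever $t\le t_0$.

Take $c=\min\{s/2,t_0/Q\}$. Since $\rho\le Qs$ and $\rho\le\rho_0$, we get $t\ge\rho\min\{1/2,t_0/\rho_0\}$. Hence $\kappa-1=C_1/t=O(1/\rho)$. This example has five parameters. ∎

### A.7 Proof of Theorem 4.5

We first build a block that repels from its center and whose effect decays with distance.

**Lemma A.7.** In (9), take $\mathbf y=(\sqrt h,0)^\top$ and $K_0=h\begin{pmatrix}1&1\\1&1\end{pmatrix}$. For fixed $\beta,c,\lambda$ with $c\,\mathrm{ch}<1$,

$$\lim_{h\downarrow0}\frac{-Y_{22}(\lambda)}{2Qh^2}=\Omega(\lambda):=\frac{\sinh2\lambda}{\cosh2\lambda\,(1+2\cosh2\lambda)}.$$

*Proof.* Let $\psi=(K-\zeta)^{-1}(0,1,0)^\top$. By Lemma A.1, $Y_{22}=\varepsilon\langle x\,\psi^*K'\psi\rangle$. Eliminating the third coordinate gives

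$$\psi_3=\frac{\sqrt c\,\sqrt h\,\mathrm{sh}}{c\,\mathrm{ch}-\zeta}\psi_1,\qquad\psi_1=-\frac hP,$$

where

$$P=\zeta^2-h(2+\chi)\zeta+h^2\chi,\qquad\chi=\frac{c-\zeta\,\mathrm{ch}}{c\,\mathrm{ch}-\zeta}.$$

Substituting into $\psi^*K'\psi$ and using $\mathrm{ch}^2-\mathrm{sh}^2=1$,

$$-Y_{22}=2\varepsilon h^3\,\mathrm{sh}\,\Big\langle\frac{x\,(c^2-|\zeta|^2)}{|c\,\mathrm{ch}-\zeta|^2\,|P|^2}\Big\rangle.$$

Set $\omega=2h\nu/\varepsilon$ and $\chi_0=1/\mathrm{ch}$. Locally uniformly in $\nu$,

$$\zeta/h\to-i\nu,\qquad x/h^2\to\nu^2/\varepsilon^2,\qquad P/h^2\to\chi_0-\nu^2+i(2+\chi_0)\nu.$$

The last limit never vanishes. Moreover, $\chi$ and $|c\,\mathrm{ch}-\zeta|^{-1}$ are bounded, and $|\zeta|\asymp|\omega|$ on $[-\pi,\pi]$. So $|P|\ge|\zeta|^2/2$ once $|\nu|$ exceeds a constant. Together these facts give $|P|\ge\mathrm{const}\cdot h^2(1+\nu^2)$ for small $h$.

The rescaled integrand is thus dominated by a multiple of $\nu^2/(1+\nu^2)^2$, and

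$$\frac{-Y_{22}}{h^2}\to\frac{2Q\,\mathrm{sh}}{\pi\,\mathrm{ch}^2}\int_{\mathbb R}\frac{\nu^2\,d\nu}{(\chi_0-\nu^2)^2+(2+\chi_0)^2\nu^2}=\frac{2Q\,\mathrm{sh}}{\mathrm{ch}^2(2+\chi_0)}=2Q\,\Omega(\lambda).\qquad∎$$

The function $\Omega$ is odd, and $\Omega(\lambda)\sim e^{-2\lambda}$ as $\lambda\to+\infty$. For sufficiently large $\Delta\ge R$, the sum

$$\sum_{j=0}^{N+1}\Omega(\lambda-4j\Delta)$$

therefore has sign $\pm$ at each point $4j\Delta\pm\Delta$. Indeed, the nearest term there has size $(1+o(1))e^{-2\Delta}$, while the others total $O(Ne^{-6\Delta})$.

Take the direct sum of the blocks $K(\lambda-4j\Delta)$, $0\le j\le N+1$, each with noise matrix $\operatorname{diag}(0,1,0)$. A translation in $\lambda$ only rescales the columns of $\Lambda$, so the sum has the form in Lemma A.6. Choose $c$, and then $h$, so small that $\|K\|<s$ on $[-\Delta,(4N+5)\Delta]$ and $G$ has the signs above at the finitely many points $4j\Delta\pm\Delta$.

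Add $\xi_0I$ to the noise matrix and apply Lemma A.6 with $\gamma_0$ and $\xi_0$ small. The signs and the sharpness bound persist, and now $\kappa<\infty$. The intervals

$$[(4j+1)\Delta,(4j+3)\Delta],\qquad0\le j\le N,$$

are traps in $I_s$, separated by gaps of length $2\Delta$. At most one of them is at distance less than $\Delta$ from $\lambda^*$. Discarding it leaves at least $N$ traps with the required separation. ∎
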